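\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remrk}{Remark}
\newcommand{\G}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Dr}{D_{\mathrm{rand}}}

\begin{document}

\title{Orthogonal Codes Are Optimal Quantizers on Complex Grassmann Manifolds, with Applications to MIMO Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A uniformly distributed $q$-dimensional plane in $\mathbb{C}^n$ is to be represented by one of $K$ planes of dimension $p$. The standard lower bound on the distortion uses the volume of one metric ball and ignores overlaps. The main result of this paper is a convex order inequality, valid for every unitarily invariant random Hermitian matrix, that controls the overlaps. It implies that, whenever $K\min(p,n-p)\le n$, a code whose planes (or their complements) are mutually orthogonal covers the largest volume at every radius. This determines the distortion rate function exactly in that range, for all $q$ and every bounded distortion metric that increases with the principal angles. For chordal distortion, two further results hold beyond that range. Among codes spanned by prescribed subsets of a basis, an orthonormal basis is best. Among all codes, the least distortion is at least $1-(12/n)^{1/3}$ times that of random codes, for all $p$, $q$ and $K$. All three statements fail over the reals. As an application, we find the exact information rate of an isotropically fading multi-antenna system with $s$ equal-power beams and $K$ feedback messages, when there are at least $Ks$ transmit antennas.
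\end{abstract}

\section{Introduction}

The $p$-dimensional linear subspaces, or planes, of $\mathbb{C}^n$ form the complex \emph{Grassmann manifold} $\G_{n,p}$. Its finite subsets, called codes, are used in multiple-input multiple-output (MIMO) communications as non-coherent signal constellations \cite{HM} and as beamforming codebooks for finite-rate feedback \cite{MSEA,LHS}.

In the quantization problem, a uniformly distributed plane $Q\in\G_{n,p}$ is replaced by the nearest of $K$ codewords. The plane matching problem of Dai, Liu and Rider \cite{DLR} allows the source $Q$ to have another dimension $q$. In both problems one wants the least expected distortion $D^*(K)$ and a code that attains it. Geometrically, one must decide how much volume $K$ metric balls can cover.

Earlier work approaches this question through the volume of a single ball \cite{BN,MSEA,DLR,PWTC}. For $p\le q$, $m=p(n-q)$ and the squared chordal distance, it is shown in \cite{DLR} that
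\begin{equation}
\frac{m}{m+1}(cK)^{-1/m}(1+o(1))\le D^*(K)\le\Gamma\Big(1+\frac1m\Big)(cK)^{-1/m}(1+o(1))\label{eq:DLR}
\end{equation}
as $K\to\infty$, with an explicit constant $c=c(n,p,q)$. The lower bound treats the balls as disjoint, and the upper bound is the distortion of random codes. The two agree in the limit when $p$ and $q$ are fixed and $\log K$ is a large multiple of $n\to\infty$. They stay a constant factor apart when $m$ is fixed, and they do not identify an optimal code. In practice, codes are designed by maximizing the minimum distance \cite{CHS,LHS}. This max-min criterion is supported in \cite{DLR} by an upper bound on the distortion, rather than by a proof of optimality.

Sharp results that account for overlaps are known mainly for random vectors. \v{S}id\'ak's inequality \cite{Sidak} and Royen's theorem \cite{Royen} treat symmetric convex sets under Gaussian measure, and \cite{BC} treats circularly symmetric plurisubharmonic functions. The extension of \v{S}id\'ak's theorem to elliptically contoured laws \cite{DG} shows that $K\le n$ orthogonal lines are optimal for quantizing a line in $\mathbb{R}^n$. The extremality of the regular simplex for Gaussian maxima and spherical caps was established recently \cite{Mulgund,Caps}. These results do not cover a uniformly distributed plane of general dimension. Indeed, the natural extension is false over the reals: an example of van Handel \cite{MZ}, developed by Kunisky \cite{Kunisky}, shows that orthogonal lines are not optimal for matching a real hyperplane.

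This paper proves that the extension is true over the complex numbers. The results are as follows.
\begin{enumerate}
\item A convex order inequality is proved for the compressions of any unitarily invariant random Hermitian matrix to a family of planes (Theorem \ref{thm:main}). When $K\min(p,n-p)\le n$, it gives the largest volume of a union, and the smallest volume of an intersection, of $K$ balls with prescribed radii.
\item In the same range, orthogonal codes attain $D^*(K)$ for every $q$ and every monotone distortion metric (Theorem \ref{thm:exact}). For $p=q$ and chordal distortion they are the only optimal codes, so the max-min criterion is exactly right there.
\item For chordal distortion, larger codes are treated as well. An orthonormal basis is optimal among all bases for every subset selection code (Corollary \ref{cor:subset}). A new lower bound for arbitrary codes shows that random codes are asymptotically optimal as $n\to\infty$, uniformly in $p$, $q$ and $K$ (Theorem \ref{thm:all}).
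\item For isotropic fading and a power on/off strategy with $s$ beams, the optimal information rate and outage probability with $K$ feedback messages are found exactly when there are at least $Ks$ transmit antennas (Theorem \ref{thm:mimo}).
\end{enumerate}

The proof replaces volumes by dimensions in a large representation of $GL_n(\mathbb{C})$, and it borrows three ideas. The passage to the classical limit follows Simon \cite{Simon} and Heckman \cite{Heckman}. That polynomials vanishing to high order on a hypersurface concentrate away from it is familiar from partial Bergman kernels \cite{Berman,RS}. Bounding the eigenvalues of a sum through intersections of spectral subspaces is the method used for Horn's problem \cite{Klyachko}. To our knowledge, their combination and the resulting inequality are new.

Section \ref{sec:pre} fixes the notation. Section \ref{sec:balls} states the main inequality and applies it to metric balls. Section \ref{sec:bounds} treats the distortion rate function, Section \ref{sec:mimo} treats MIMO systems, and Section \ref{sec:end} concludes. The longer proofs are in the Appendix.

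\section{Preliminaries}\label{sec:pre}

\subsection{Metric and Measure on $\G_{n,p}$}

Let $\mu$ denote the unitarily invariant probability measure on a Grassmann manifold, and let $\Pi_P$ be the orthogonal projector onto a plane $P$. Write $u_+=\max(u,0)$ and
\[
\mathbb{W}_p=\{x\in\mathbb{R}^p:x_1\ge\cdots\ge x_p\}.
\]
A function $\phi$ is \emph{increasing} if $\phi(x)\le\phi(y)$ whenever $x_j\le y_j$ for all $j$, and \emph{decreasing} if $-\phi$ is increasing.

Let $\X$ be an $n\times n$ Hermitian matrix, and let the columns of $\mathbf{P}$ be an orthonormal basis of $P\in\G_{n,p}$. We write $\lambda(\X|P)\in\mathbb{W}_p$ for the ordered eigenvalues of the compression $\mathbf{P}^\dagger\X\mathbf{P}$. A random $\X$ is \emph{unitarily invariant} if $\U\X\U^\dagger$ has the same law as $\X$ for every unitary $\U$.

Let $P\in\G_{n,p}$ and $Q\in\G_{n,q}$. The pairs $(P,Q)$ and $(P^\perp,Q^\perp)$ have the same nonzero principal angles. By taking complements we may therefore assume
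\[
1\le p\le q<n,\qquad\text{and we put}\quad r=n-q,\quad m=pr.
\]
The squared sines of the principal angles $\theta_1,\dots,\theta_p$ are then the entries of $\lambda(\Pi_{Q^\perp}|P)$. The chordal distance satisfies
\[
d_c^2(P,Q)=\sum_{j=1}^p\sin^2\theta_j=\tr(\Pi_P\Pi_{Q^\perp}).
\]
A \emph{monotone distortion metric} is a function
\[
\mathfrak{d}(P,Q)=\phi\big(\lambda(\Pi_{Q^\perp}|P)\big),
\]
where $\phi$ is bounded, nonnegative, Borel and increasing. A function given only on $\mathbb{W}_p\cap[0,1]^p$ is extended by truncating its arguments. Examples are $d_c^2$, called chordal distortion, the squared geodesic distance $\sum\theta_j^2$, the projection two-norm $\max\sin\theta_j$, and the Fubini--Study distance $\arccos\prod\cos\theta_j$.

The $r$ largest entries of $\lambda(\Pi_{Q^\perp}|P^\perp)$ are the squared cosines of the principal angles of $(P^\perp,Q^\perp)$. Hence a monotone distortion metric is also a decreasing function of $\lambda(\Pi_{Q^\perp}|P^\perp)$.

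\subsection{Quantization and Plane Matching}

A code of size $K$ is a list $\C=(P_1,\dots,P_K)$ of planes in $\G_{n,p}$, with repetitions allowed. The source $Q$ is uniform on $\G_{n,q}$. Define
\[
D(\C)=\E\Big[\min_i\mathfrak{d}(P_i,Q)\Big],\qquad D^*(K)=\inf_{|\C|=K}D(\C).
\]
Let $\Dr(K)$ be the mean of $D(\C)$ over independent uniform codewords. We index balls by their distortion level,
\[
B_P(x)=\{Q\in\G_{n,q}:\mathfrak{d}(P,Q)\le x\}.
\]
Then
\begin{equation}
D(\C)=\int_0^\infty\Big(1-\mu\Big(\bigcup_iB_{P_i}(x)\Big)\Big)\,dx.\label{eq:layer}
\end{equation}

\subsection{Orthogonal Codes and Subset Selection Codes}

A code is \emph{orthogonal} if its planes are mutually orthogonal, or if their complements are mutually orthogonal. Such a code exists exactly when
\begin{equation}
K\min(p,n-p)\le n.\label{eq:range}
\end{equation}
It is then unique up to a unitary map, and we denote it by $\C_\perp$. Any two planes in $\G_{n,p}$ satisfy $d_c^2\le\min(p,n-p)$, with equality exactly when they form an orthogonal code. Thus, for $K\ge2$ in the range (\ref{eq:range}), the max-min criterion selects precisely the orthogonal codes.

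For $J\subset\{1,\dots,n\}$, the \emph{coordinate plane} $O_J$ is the span of the standard basis vectors indexed by $J$. A family $\mathcal{J}=(J_1,\dots,J_K)$ of $p$-element sets and an invertible matrix $\bG$ define the \emph{subset selection code}
\[
\C(\mathcal{J},\bG)=(\bG O_{J_1},\dots,\bG O_{J_K}).
\]
Each codeword is spanned by $p$ columns of $\bG$. The sets may overlap, so there can be up to $\binom np$ distinct codewords. Antenna subset selection is the case $\bG=\mathbf{I}$.

\section{Unions of Metric Balls in the Grassmann Manifold}\label{sec:balls}

If $\X$ is unitarily invariant, the law of $\lambda(\X|P)$ depends only on $\dim P$. The positions of several planes affect only the dependence among the compressions. The following theorem compares this dependence for two sets of positions.

\begin{thm}\label{thm:main}
Let $\X$ be a unitarily invariant random $n\times n$ Hermitian matrix. For $1\le i\le K$, let $P_i,O_i\in\G_{n,p_i}$, and let $\phi_i:\mathbb{W}_{p_i}\to\mathbb{R}$ be bounded, Borel and increasing. Assume one of the following:
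\begin{enumerate}
\item[(a)] The planes $O_i$ are mutually orthogonal. The planes $P_i$ are arbitrary.
\item[(b)] The planes $O_i$ are coordinate planes, $P_i=\bG O_i$ for one invertible matrix $\bG$, and each $\phi_i$ depends only on the sum of its arguments.
\end{enumerate}
Then, for every convex $\Psi:\mathbb{R}\to\mathbb{R}$,
\begin{equation}
\E\,\Psi\Big(\sum_{i=1}^K\phi_i\big(\lambda(\X|P_i)\big)\Big)\ge\E\,\Psi\Big(\sum_{i=1}^K\phi_i\big(\lambda(\X|O_i)\big)\Big).\label{eq:main}
\end{equation}
The same holds if all the $\phi_i$ are decreasing.
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:main}.
\end{IEEEproof}

The idea is easiest to see when $\X=zz^\dagger$, with $z$ uniform on the unit sphere. Consider the homogeneous polynomials of large degree $N$ that are divisible by $(u^\dagger z)^{\lceil wN\rceil}$, where $u$ is a unit vector. They concentrate on the set $\{|u^\dagger z|^2\ge w\}$, and their relative dimension tends to its volume. A non-unitary change of variables does not map this set to another set of the same kind. It does, however, map the space of polynomials to another space of the same kind, and it preserves the dimensions of all intersections. Dimension counts can therefore be made in orthogonal position, where they are exact. In any other position they give an inequality.

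\begin{cor}\label{cor:balls}
Let $\C=(P_i)$ and $\C_0=(O_i)$ be codes of size $K$ in $\G_{n,p}$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\C_0$ is orthogonal, $\C$ is arbitrary, and $\mathfrak{d}$ is any monotone distortion metric.
\item[(b)] $\C_0=\C(\mathcal{J},\mathbf{I})$, $\C=\C(\mathcal{J},\bG)$, and $\mathfrak{d}=d_c^2$.
\end{enumerate}
Fix levels $x_1,\dots,x_K$. Let $M$ be the number of balls $B_{P_i}(x_i)$ that contain $Q$, and let $M_0$ be the corresponding number for $\C_0$. Then $\E\Psi(M)\ge\E\Psi(M_0)$ for every convex $\Psi$. In particular,
\begin{equation}
\mu\Big(\bigcup_iB_{P_i}(x_i)\Big)\le\mu\Big(\bigcup_iB_{O_i}(x_i)\Big),\qquad
\mu\Big(\bigcap_iB_{P_i}(x_i)\Big)\ge\mu\Big(\bigcap_iB_{O_i}(x_i)\Big).\label{eq:union}
\end{equation}
\end{cor}
\begin{IEEEproof}
Take $\X=\Pi_{Q^\perp}$. The indicator of $B_P(x)$ is a decreasing function of $\lambda(\X|P)$, so Theorem \ref{thm:main} covers case (b) and the case of mutually orthogonal $O_i$. The indicator is also an increasing function of $\lambda(\X|P^\perp)$, which covers mutually orthogonal complements. For (\ref{eq:union}), use $\Psi(u)=(1-u)_+$ and $\Psi(u)=(u-K+1)_+$.
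\end{IEEEproof}

The next two examples relate the corollary to earlier results.

\begin{example}
Let $p=q=1$, $K\le n$, $\mathfrak{d}=d_c^2$ and $0\le x\le1$. The squared moduli of the coordinates of a uniform unit vector are uniform on the simplex. Inclusion--exclusion for $\C_\perp$ therefore gives, for every code,
\[
\mu\Big(\bigcup_iB_{P_i}(x)\Big)\le\sum_{j=1}^K(-1)^{j-1}\binom Kj\big(1-j(1-x)\big)_+^{n-1}.
\]
The first term, $Kx^{n-1}$, is the bound used in \cite{MSEA}. The full sum is attained at every $x$.
\end{example}

\begin{example}\label{ex:real}
Match a uniform hyperplane of $\mathbb{R}^n$, $n\ge3$, by lines with unit vectors $u_i$. For chordal distortion, $nD(\C)=\E\min_i(u_i^Tg)^2$, where $g$ is a standard real Gaussian vector. Van Handel observed that three equally spaced coplanar lines give about $0.17$, while three orthogonal lines give about $0.19$ \cite{MZ}. The strict inequality survives a small perturbation that makes the coplanar lines linearly independent. Hence both parts of Corollary \ref{cor:balls} fail over the reals.
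\end{example}

\section{Quantization Bounds}\label{sec:bounds}

We first determine $D^*(K)$ in the range (\ref{eq:range}), and then turn to larger codes.

\subsection{The Exact Distortion Rate Function}

\begin{thm}\label{thm:exact}
Suppose that $K\min(p,n-p)\le n$. For every $q$ and every monotone distortion metric,
\[
D^*(K)=D(\C_\perp).
\]
More generally, for each $k\le K$, the code $\C_\perp$ minimizes the expected sum of the $k$ smallest values of $\mathfrak{d}(P_i,Q)$. If $p=q$ and $\mathfrak{d}=d_c^2$, only orthogonal codes attain $D^*(K)$.
\end{thm}
\begin{IEEEproof}
Let $M(x)$ be the number of $i$ with $\mathfrak{d}(P_i,Q)\le x$. The sum of the $k$ smallest distortions equals $\int_0^\infty(k-M(x))_+\,dx$. Corollary \ref{cor:balls} with $\Psi(u)=(k-u)_+$ proves the first two claims.

For the last claim, take complements if necessary so that $p=q\le n/2$. Two orthogonal planes satisfy
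\[
d_c^2(O_i,Q)+d_c^2(O_j,Q)=2p-\tr\big((\Pi_{O_i}+\Pi_{O_j})\Pi_Q\big)\ge p.
\]
So the balls of $\C_\perp$ are disjoint at every level $x<p/2$.

Suppose that $P_1$ and $P_2$ are not orthogonal. Choose orthonormal bases $(u_j)$ and $(v_j)$ of them with $u_j^\dagger v_l=c_j\delta_{jl}$ and $c_j\ge0$. The span of the vectors $u_j+v_j$ has squared distance $x'=\frac12(p-\sum c_j)<p/2$ from both planes. For $x'<x<p/2$ the two balls share an open set, so the first inequality in (\ref{eq:union}) is strict. By (\ref{eq:layer}), $D(\C)>D(\C_\perp)$.
\end{IEEEproof}

From here to the end of the section, $\mathfrak{d}=d_c^2$. When $Kp\le n$, Theorem \ref{thm:exact} reads
\[
D^*(K)=\E\min_{i\le K}\|\U_i\|_F^2,
\]
where $\U_1,\dots,\U_K$ are disjoint $r\times p$ blocks in the first $r$ rows of an $n\times n$ Haar unitary matrix. Let
\[
\gamma_m(K)=\int_0^\infty\Big(e^{-x}\sum_{j=0}^{m-1}\frac{x^j}{j!}\Big)^Kdx
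\]
be the expected minimum of $K$ independent gamma variables of shape $m$ and unit scale. Writing a uniform unit vector as a normalized Gaussian vector gives, for $Kp\le n$,
\[
D^*(K)=\frac{\gamma_p(K)}{n}\quad(q=n-1),\qquad D^*(K)=1-\frac1n\sum_{j=1}^K\frac1j\quad(p=q=1).
\]
The second formula can also be deduced from Royen's theorem \cite{Royen}.

\subsection{Subset Selection Codes}

Corollary \ref{cor:balls}(b) and (\ref{eq:layer}) solve the design problem within a class of codes that can have exponential size.

\begin{cor}\label{cor:subset}
For chordal distortion, every family $\mathcal{J}$, every $q$ and every invertible $\bG$,
\[
D\big(\C(\mathcal{J},\bG)\big)\ge D\big(\C(\mathcal{J},\mathbf{I})\big).
\]
\end{cor}

No symmetry of $\mathcal{J}$ is needed. Even when some columns are selected much more often than others, nothing is gained by making the basis oblique.

\subsection{Arbitrary Codes: the Rate Distortion Tradeoff}

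A code that violates (\ref{eq:range}) can be placed in a larger space, where an orthogonal code of the same size exists. This gives a lower bound at every rate.

\begin{thm}\label{thm:all}
For chordal distortion, all $1\le p\le q<n$ and all $K\ge1$,
\begin{equation}
D^*(K)\ge\frac{\gamma_m(K)}{n}\ge\frac{q-p}{n}\,\Dr(K),\qquad m=p(n-q).\label{eq:gamma}
\end{equation}
Moreover,
\begin{equation}
\Big(1-\Big(\frac{12}{n}\Big)^{1/3}\Big)\Dr(K)\le D^*(K)\le\Dr(K).\label{eq:uniform}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix \ref{app:all}.
\end{IEEEproof}

The proof of (\ref{eq:uniform}) uses the sphere packing argument of \cite{DLR} when $m$ is large and uses (\ref{eq:gamma}) when $m$ is small. For fixed $m$, the ratio of the two sides of (\ref{eq:DLR}) does not depend on $n$. Theorem \ref{thm:all} shows that the upper bound is the correct one as $n$ grows.

\begin{example}
Let $p=1$ and $q=n-1$. The lower bound in (\ref{eq:DLR}) is asymptotic to $1/(2(n-1)K)$, half of the upper bound. Since $\gamma_1(K)=1/K$ and $\Dr(K)=\int_0^1(1-x)^{(n-1)K}dx$, we obtain
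\[
\frac1{nK}\le D^*(K)\le\frac1{(n-1)K+1}
\]
for every $K$, with equality on the left when $K\le n$.
\end{example}

\begin{remrk}
Inequality (\ref{eq:uniform}) fails over the reals. In Example \ref{ex:real}, $K$ equally spaced coplanar lines have $nD(\C)=1-\frac K\pi\sin\frac\pi K\sim\pi^2/(6K^2)$ \cite{Kunisky}. The real volume formula of \cite{DLR} gives $nK^2\Dr(K)\to\pi$ as $K\to\infty$ and then $n\to\infty$. The limiting ratio is $\pi/6<1$.
\end{remrk}

\section{An Application to MIMO Systems with Limited Feedback}\label{sec:mimo}

The information rate under finite-rate feedback has been approximated through quantization bounds \cite{DLR} and through large system limits \cite{SH}. Theorem \ref{thm:main} applies directly to the mutual information, so no intermediate distortion metric is needed.

We use the power on/off model of \cite{DLR}. There are $L_T$ transmit antennas, $L_R$ receive antennas and $s$ beams, each of power $P_{\mathrm{on}}$. The receiver knows the channel $\bH\in\mathbb{C}^{L_R\times L_T}$. It feeds back the index of one of $K=\lfloor2^{R_{\mathrm{fb}}}\rfloor$ matrices $\mathbf{P}_i\in\mathbb{C}^{L_T\times s}$ with $\mathbf{P}_i^\dagger\mathbf{P}_i=\mathbf{I}$. Put
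\[
I(\mathbf{A})=\log\det(\mathbf{I}+P_{\mathrm{on}}\mathbf{A}\mathbf{A}^\dagger).
\]
The optimal information rate is
\[
\mathcal{I}=\sup_{\mathbf{P}_1,\dots,\mathbf{P}_K}\E\max_iI(\bH\mathbf{P}_i),
\]
and the outage probability of a codebook at rate $R$ is $\Pr\{\max_iI(\bH\mathbf{P}_i)\le R\}$. Call the fading \emph{isotropic} if $\bH\U$ has the law of $\bH$ for every unitary $\U$. This includes Rayleigh fading with uncorrelated transmit antennas and arbitrary receive correlation, as well as truncations of Haar unitary matrices.

\begin{thm}\label{thm:mimo}
Let the fading be isotropic and let $Ks\le L_T$. Selecting the best of $K$ disjoint groups of $s$ transmit antennas minimizes the outage probability, simultaneously for all $R$ and all $P_{\mathrm{on}}$. If $\bH_1,\dots,\bH_K$ are the corresponding column blocks of $\bH$, then
\[
\mathcal{I}=\E\max_{i\le K}I(\bH_i).
\]
If $\bH$ has independent $\mathcal{CN}(0,1)$ entries, then for every $K$,
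\begin{equation}
\mathcal{I}\le\int_0^\infty\Big(1-\Pr\{I(\bH_1)\le R\}^K\Big)\,dR,\label{eq:rayleigh}
\end{equation}
with equality when $Ks\le L_T$.
\end{thm}
\begin{IEEEproof}
The matrix $\X=\bH^\dagger\bH$ is unitarily invariant. If $P_i$ is the range of $\mathbf{P}_i$, then
\[
I(\bH\mathbf{P}_i)=\sum_{j=1}^s\log\big(1+P_{\mathrm{on}}\lambda_j(\X|P_i)_+\big),
\]
which is increasing in $\lambda(\X|P_i)$. Apply Theorem \ref{thm:main}(a) to the indicators of $\{I(\bH\mathbf{P}_i)>R\}$, with $\Psi(u)=(1-u)_+$. This proves the outage claim, and integration over $R$ gives $\mathcal{I}$.

For independent entries the blocks $\bH_i$ are independent, which gives equality in (\ref{eq:rayleigh}) when $Ks\le L_T$. If $Ks>L_T$, append independent Gaussian columns to $\bH$ and zero rows to each $\mathbf{P}_i$. This leaves $\bH\mathbf{P}_i$ unchanged and reduces the bound to the previous case.
\end{IEEEproof}

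For example, with $64$ transmit antennas and two beams, the optimal codebook is now known for up to five feedback bits, at every signal-to-noise ratio and for any $L_R$. The proof applies to any figure of merit that increases with the singular values of $\bH\mathbf{P}_i$.

\section{Conclusion}\label{sec:end}

Whenever an orthogonal code exists in a complex Grassmann manifold, it is an optimal quantizer for every source dimension and every monotone distortion metric. The inequality behind this fact also gives the best basis for subset selection, the uniform asymptotic optimality of random codes for chordal distortion, and the optimal feedback codebook for isotropic fading with $Ks\le L_T$. We have not determined the exact optimum among all codes outside the range (\ref{eq:range}). It also remains to decide for which dimensions orthogonal codes are optimal over the reals.

\appendix

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

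We reduce to a fixed integer spectrum, replace each summand in (\ref{eq:main}) by an operator, prove the inequality for the operators, and pass to the limit. The statement for decreasing functions follows by replacing $\phi_i$ with $-\phi_i$ and $\Psi(u)$ with $\Psi(-u)$.

\subsubsection{Reductions}

First, we may assume that each $\phi_i$ is bounded, continuous and increasing on all of $\mathbb{R}^{p_i}$. Indeed, $\Psi$ is Lipschitz on bounded intervals, and $\lambda(\X|P_i)$ and $\lambda(\X|O_i)$ have a common law $\pi_i$. So it suffices to approximate $\phi_i$ in $L^1(\pi_i)$ by uniformly bounded functions of this kind.

Normalize so that $0\le\phi_i\le1$. Then $\phi_i$ is within $1/L$ of the average of the indicators of the sets $\{\phi_i\ge l/L\}$, $1\le l\le L$. Let $A$ be one of these sets. Choose compact sets $C_1\subset A$ and $C_0\subset\mathbb{W}_{p_i}\setminus A$ whose union has $\pi_i$-measure close to one. The closed set $C_1+\mathbb{R}_+^{p_i}$ is disjoint from $C_0$, because $\phi_i$ is increasing. For small $\epsilon$, the function
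\[
x\mapsto\big(1-\epsilon^{-1}\operatorname{dist}(x,C_1+\mathbb{R}_+^{p_i})\big)_+
\]
is continuous and increasing, and it equals the indicator of $A$ on $C_0\cup C_1$. In case (b), carry out this approximation in the single variable $\sum_jx_j$.

Both sides of (\ref{eq:main}) are now continuous in the planes. In case (a) we have $\sum p_i\le n$, so the tuples $(P_i)$ whose sum is direct are dense. Each such tuple has the form $(\bG O_i)$ with $\bG$ invertible. Thus in both cases we may assume $P_i=\bG O_i$.

Finally, by conditioning on the eigenvalues, we may take
\[
\X=\U\operatorname{diag}(a)\U^\dagger,
\]
with $\U$ Haar unitary and $a\in\mathbb{W}_n$ fixed. By continuity we may take $a$ rational. A shift and a positive scaling of $\X$ can be absorbed into the $\phi_i$. We therefore assume that $a_1\ge\cdots\ge a_n\ge0$ are integers, that is, $a$ is a partition.

\subsubsection{Operators and their symbols}

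Write $|\nu|=\sum_j\nu_j$. We use the following standard facts. See \cite{FH} for (R1) and (R2), and \cite{PP,Zelobenko} for (R3).
\begin{enumerate}
\item[(R1)] Polynomial representations of $GL_p(\mathbb{C})$ are direct sums of irreducible ones, $S_\nu$, indexed by partitions $\nu$ with at most $p$ parts. The representation $S_\nu$ is homogeneous of degree $|\nu|$ and has a highest weight vector $v$ of weight $\nu$. The vector $v^{\otimes N}$ generates an irreducible subrepresentation of $S_\nu^{\otimes N}$.
\item[(R2)] (Pieri's rule) $\mathbb{C}^p\otimes S_\nu$ is the direct sum of the $S_{\nu'}$ for which $\nu'$ is a partition obtained by adding one to one entry of $\nu$.
\item[(R3)] Let $\Y_{jl}$ be the matrix units of $\mathfrak{gl}_p$. The element $\sum\Y_{j_1j_2}\Y_{j_2j_3}\cdots\Y_{j_kj_1}$ of the enveloping algebra acts on $S_\nu$ by a scalar. This scalar is $\sum_j\nu_j^k$ plus a polynomial in $\nu$ of degree less than $k$.
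\end{enumerate}

Let $(\rho_1,V_1)$ be the irreducible representation of $GL_n(\mathbb{C})$ with highest weight $a$. Give it a $U(n)$-invariant inner product and a unit highest weight vector $v$. Let $(\rho,V_N)$ be the irreducible subrepresentation of $V_1^{\otimes N}$ generated by $v^{\otimes N}$. For a unitary $\U$ and any $n\times n$ matrix $\Y$, put
\[
v_\U=(\rho_1(\U)v)^{\otimes N}\in V_N,\qquad\widehat{\Y}=\frac1N\,d\rho(\Y),
\]
where $d\rho$ is the action of the Lie algebra.

Say that a sequence of operators $T_N$ on $V_N$, bounded in norm, has \emph{symbol} $t$ if
\[
\|T_Nv_\U-t(\U)v_\U\|\to0\quad\text{for every }\U.
\]
Symbols add. They also multiply, since
\[
\|(T_N'T_N-t't)v_\U\|\le\|T_N'\|\,\|(T_N-t)v_\U\|+|t|\,\|(T_N'-t')v_\U\|.
\]
By polynomial approximation, if $T_N$ is Hermitian with symbol $t$, then $\Psi(T_N)$ has symbol $\Psi(t)$. Schur's lemma gives $\E[v_\U v_\U^\dagger]=\mathrm{Id}/\dim V_N$. Bounded convergence then yields
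\begin{equation}
\frac{\tr\Psi(T_N)}{\dim V_N}=\E\langle v_\U,\Psi(T_N)v_\U\rangle\longrightarrow\E\,\Psi(t(\U)).\label{eq:limit}
\end{equation}

The operator $\widehat{\Y}$ has symbol $\tr(\Y\X)$. To see this, put $w=\rho_1(\U)v$. Distinct weight spaces are orthogonal, so
\[
\langle w,d\rho_1(\Y)w\rangle=\sum_ja_j(\U^\dagger\Y\U)_{jj}=\tr(\Y\X).
\]
Now $\widehat{\Y}$ is the average of $d\rho_1(\Y)$ over the $N$ tensor factors. Hence $(\widehat{\Y}-\tr(\Y\X))v_\U$ is the average of $N$ mutually orthogonal vectors of bounded norm, and its norm is $O(N^{-1/2})$.

For $P\in\G_{n,p}$, let $GL(P)$ be the group of invertible maps that preserve $P$ and fix $P^\perp$ pointwise. Under this group, $V_N$ splits into isotypic components
\[
V_N=\bigoplus_\nu V_N[P,\nu],\qquad|\nu|\le N|a|.
\]
They are mutually orthogonal, because they are also the isotypic components for the unitary subgroup of $GL(P)$. Define $T_P(\phi)$ to be the Hermitian operator that acts on $V_N[P,\nu]$ by the scalar $\phi(\nu/N)$.

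\begin{lemma}\label{lem:symbol}
For continuous $\phi$, the operator $T_P(\phi)$ has symbol $\phi(\lambda(\X|P))$.
\end{lemma}
\begin{IEEEproof}
Let $u_1,\dots,u_p$ be an orthonormal basis of $P$, and let $\Y_{jl}=u_ju_l^\dagger$. Then $\widehat{\Y}_{jl}$ has symbol $u_l^\dagger\X u_j$. Therefore
\[
\sum_{j_1,\dots,j_k}\widehat{\Y}_{j_1j_2}\widehat{\Y}_{j_2j_3}\cdots\widehat{\Y}_{j_kj_1}
\]
has symbol $\sum_j\lambda_j(\X|P)^k$. By (R3), it differs in norm by $O(1/N)$ from $T_P(\phi)$ with $\phi(x)=\sum_jx_j^k$. This proves the lemma for power sums. The map $\phi\mapsto T_P(\phi)$ respects sums and products, so the lemma holds for all polynomials in the power sums.

The points $\nu/N$ and $\lambda(\X|P)$ lie in the compact set $\mathbb{W}_p\cap[0,|a|]^p$. The power sums separate the points of this set, and $\|T_P(\phi)\|$ is at most the supremum of $|\phi|$ on it. The Stone--Weierstrass theorem completes the proof.
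\end{IEEEproof}

\subsubsection{Covariance under invertible maps}

The operators $T_P(\phi)$ transform naturally under unitary maps only. When $\phi$ is increasing, their upper spectral subspaces transform naturally under all invertible maps.

\begin{lemma}\label{lem:cov}
Let $\phi$ be increasing, let $t\in\mathbb{R}$, and put
\[
F_P(t)=\bigoplus_{\nu:\,\phi(\nu/N)>t}V_N[P,\nu].
\]
Then $\rho(\bG)F_P(t)=F_{\bG P}(t)$ for every invertible $\bG$.
\end{lemma}
\begin{IEEEproof}
A unitary $\bG$ conjugates $GL(P)$ to $GL(\bG P)$ and maps $V_N[P,\nu]$ onto $V_N[\bG P,\nu]$. So the claim holds for unitary maps. Every invertible map is a map that preserves $P$, followed by a unitary map. It remains to show that $F_P(t)$ is invariant under the stabilizer of $P$.

This stabilizer is connected, with Lie algebra
\[
\mathfrak{gl}(P)\oplus\mathfrak{gl}(P^\perp)\oplus\mathfrak{n},\qquad\mathfrak{n}=\{\Y:\Y=\Pi_P\Y\Pi_{P^\perp}\}.
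\]
The first summand preserves every $V_N[P,\nu]$. So does the second, since it commutes with $GL(P)$.

For $h\in GL(P)$ and $\Y\in\mathfrak{n}$ we have $h\Y h^{-1}=h\Y$. Thus, as a representation of $GL(P)$, the space $\mathfrak{n}$ is a sum of $n-p$ copies of the defining representation. The map
\[
\mathfrak{n}\otimes V_N[P,\nu]\to V_N,\qquad\Y\otimes w\mapsto d\rho(\Y)w,
\]
is $GL(P)$-equivariant. By (R2), its image lies in the sum of the $V_N[P,\nu']$ with $\nu'$ obtained by increasing one entry of $\nu$. Since $\phi(\nu'/N)\ge\phi(\nu/N)$, the summand $\mathfrak{n}$ also preserves $F_P(t)$.
\end{IEEEproof}

\subsubsection{A majorization lemma}

\begin{lemma}\label{lem:major}
Let $A_1,\dots,A_K$ be commuting Hermitian operators on a space of finite dimension $d$, and let $A_1',\dots,A_K'$ be Hermitian operators on the same space. Suppose that one invertible operator $R$ maps the spectral subspace of $A_i$ for $(t,\infty)$ onto that of $A_i'$, for all $i$ and $t$. Then, for every convex $\Psi$,
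\[
\tr\Psi\Big(\sum_iA_i'\Big)\ge\tr\Psi\Big(\sum_iA_i\Big).
\]
\end{lemma}
\begin{IEEEproof}
The operators $A_i$ and $A_i'$ have the same eigenvalues with multiplicity. After adding a constant to both and translating $\Psi$, we may assume that these eigenvalues are nonnegative.

Choose a common eigenbasis $w_1,\dots,w_d$ with $A_iw_j=\alpha_{ij}w_j$, ordered so that $\sum_i\alpha_{ij}$ is nonincreasing in $j$. Let $Z_k$ be the span of $Rw_1,\dots,Rw_k$, and let $F_i'(t)$ be the spectral subspace of $A_i'$ for $(t,\infty)$. If $\alpha_{ij}>t$, then $Rw_j\in F_i'(t)$. Any two subspaces satisfy $\tr(\Pi_Z\Pi_F)\ge\dim(Z\cap F)$. Therefore
\[
\tr(\Pi_{Z_k}A_i')=\int_0^\infty\tr\big(\Pi_{Z_k}\Pi_{F_i'(t)}\big)\,dt\ge\int_0^\infty\#\{j\le k:\alpha_{ij}>t\}\,dt=\sum_{j\le k}\alpha_{ij}.
\]
Sum over $i$. By Ky Fan's principle, the sum of the $k$ largest eigenvalues of a Hermitian operator $A$ is the maximum of $\tr(\Pi_ZA)$ over $k$-dimensional subspaces $Z$. Hence this sum is at least as large for $\sum A_i'$ as for $\sum A_i$, with equality when $k=d$. So the spectrum of $\sum A_i'$ majorizes that of $\sum A_i$, which is equivalent to the claim \cite{MOA}.
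\end{IEEEproof}

\subsubsection{Completion of the proof}

Put $A_i=T_{O_i}(\phi_i)$ and $A_i'=T_{P_i}(\phi_i)$. We check that the $A_i$ commute. In case (a), the groups $GL(O_i)$ commute with one another, and $A_i$ lies in the algebra generated by $\rho(GL(O_i))$. In case (b), the operator $\widehat{\Pi}_{O_i}$ acts on $V_N[O_i,\nu]$ by $|\nu|/N$, so $A_i$ is a function of it. These operators commute because the matrices $\Pi_{O_i}$ are diagonal.

By Lemma \ref{lem:cov}, the hypothesis of Lemma \ref{lem:major} holds with $R=\rho(\bG)$. Thus, for every $N$,
\[
\tr\Psi\Big(\sum_iT_{P_i}(\phi_i)\Big)\ge\tr\Psi\Big(\sum_iT_{O_i}(\phi_i)\Big).
\]
Divide by $\dim V_N$ and let $N\to\infty$. Lemma \ref{lem:symbol} and (\ref{eq:limit}) give (\ref{eq:main}).

\subsection{Proof of Theorem \ref{thm:all}}\label{app:all}

Let $f=d_c^2(P,Q)$ for a fixed $P$ and a uniform $Q$, and let $F$ be its distribution function. The union bound in (\ref{eq:layer}) and the independence of random codewords give, as in \cite{DLR},
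\begin{equation}
\int_0^\infty\big(1-KF(x)\big)_+dx\le D^*(K)\le\Dr(K)=\int_0^\infty\big(1-F(x)\big)^Kdx.\label{eq:basic}
\end{equation}
Put $\ell=\min(p,r)$. Then $f=s_1+\cdots+s_\ell$, where the nonzero squared sines have the Jacobi density \cite[Ch.~3]{Forrester}
\begin{equation}
\text{const}\cdot\prod_{i<j}(s_i-s_j)^2\prod_js_j^{|p-r|}(1-s_j)^{q-p},\qquad1>s_1>\cdots>s_\ell>0.\label{eq:jacobi}
\end{equation}

\subsubsection{The first inequality in (\ref{eq:gamma})}

Let $\bH$ be an $r\times n$ matrix with independent $\mathcal{CN}(0,1)$ entries. Write $\bH=\mathbf{S}^{1/2}\mathbf{V}$ with $\mathbf{S}=\bH\bH^\dagger$. The matrix $\mathbf{V}$ has orthonormal rows and is independent of $\mathbf{S}$, and $\mathbf{V}^\dagger\mathbf{V}=\Pi_{Q^\perp}$ with $Q$ uniform. Since $\E\mathbf{S}=n\mathbf{I}$, we have $\E[\bH^\dagger\bH\mid\mathbf{V}]=n\Pi_{Q^\perp}$. A minimum of linear functions is concave, so Jensen's inequality gives
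\[
\E\min_i\tr(\Pi_{P_i}\bH^\dagger\bH)\le nD(\C).
\]

Append independent Gaussian columns to $\bH$ until it has $n'\ge Kp$ columns, and regard the $P_i$ as planes in $\mathbb{C}^{n'}$. The left side is unchanged. Apply Theorem \ref{thm:main}(a) in $\mathbb{C}^{n'}$ with $\X=\bH^\dagger\bH$ and $\Psi(u)=(u-K+1)_+$. Take each $\phi_i$ to be the indicator that the sum of its arguments exceeds $x$. We obtain
\[
\Pr\Big\{\min_i\tr(\Pi_{P_i}\X)>x\Big\}\ge\Pr\Big\{\min_i\tr(\Pi_{O_i}\X)>x\Big\}.
\]
The traces on the right are independent gamma variables of shape $m$. Integration over $x$ gives $nD(\C)\ge\gamma_m(K)$.

\subsubsection{The second inequality in (\ref{eq:gamma})}

We may assume $q>p$. In (\ref{eq:jacobi}), substitute $s=x\omega$ with $\sum_j\omega_j=1$. Given $\omega$, the density of $f$ is proportional to
\[
x^{m-1}e^{-(q-p)x}\prod_j\big[(1-x\omega_j)_+\,e^{x\omega_j}\big]^{q-p}.
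\]
The product is nonincreasing in $x$. Hence $(q-p)f$ is stochastically smaller than a gamma variable of shape $m$. The same comparison holds for the minima of $K$ independent copies, so $(q-p)\Dr(K)\le\gamma_m(K)$.

\subsubsection{Proof of (\ref{eq:uniform})}

We use two facts. Marginals of log-concave functions are log-concave \cite{Prekopa}. A log-concave density on the line with variance $\sigma^2$ is at least $1/(\sqrt{12}\,\sigma)$ at its median \cite[Sec.~4]{Bobkov}.

The density (\ref{eq:jacobi}) is log-concave. Thus $F'$ and $1-F$ are log-concave, and $xF'(x)/(1-F(x))$ is nondecreasing on $(0,\ell)$.

The density of the variables $y_j=\log s_j$ is also log-concave, because $\log(1-e^{-u})$ is concave for $u>0$. The set $\{(y_1,\dots,y_\ell,y):\log\sum_je^{y_j}\le y\}$ is convex. Hence $F(e^y)$ is log-concave in $y$, and $xF'(x)/F(x)$ is nonincreasing.

At the median $b$ of $f$, both of these ratios equal $\kappa=2bF'(b)$. The odds $\Omega=F/(1-F)$ therefore satisfy
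\begin{equation}
\frac{d\log\Omega}{d\log x}=\frac{xF'}{F}+\frac{xF'}{1-F}\ge\kappa\qquad\text{on }(0,\ell).\label{eq:odds}
\end{equation}

We next bound $\kappa$. The mean of $f$ is $m/n$. Schur orthogonality on the traceless Hermitian matrices gives its variance,
\[
\sigma^2=\frac{p(n-p)\,q(n-q)}{n^2(n^2-1)}\le\frac m{n^2}.
\]
A median lies within one standard deviation of the mean. Consequently
\[
\kappa\ge\frac{m/n-\sigma}{\sqrt3\,\sigma}\ge\frac{\sqrt m-1}{\sqrt3},\qquad\text{and so}\qquad\kappa+1\ge\sqrt{\frac{m+1}{3}}.
\]

Choose $x_0$ with $\Omega(x_0)=1/K$. By (\ref{eq:odds}), $KF(ux_0)\le K\Omega(ux_0)\le u^\kappa$ for $0<u\le1$. For $u\ge1$ with $ux_0<\ell$,
\[
\big(1-F(ux_0)\big)^K=\big(1+\Omega(ux_0)\big)^{-K}\le\frac1{K\Omega(ux_0)}\le u^{-\kappa}.
\]
If $\kappa>1$, substitution in (\ref{eq:basic}) gives
\[
D^*(K)\ge\frac{\kappa}{\kappa+1}\,x_0,\qquad\Dr(K)\le\frac{\kappa}{\kappa-1}\,x_0.
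\]
Put $\epsilon=1-D^*(K)/\Dr(K)$, which lies in $[0,1]$. We have shown that
\[
\epsilon\le\frac2{\kappa+1}\le\sqrt{\frac{12}{m+1}},
\]
and the first inequality is trivial if $\kappa\le1$. On the other hand, (\ref{eq:gamma}) gives $\epsilon\le(p+r)/n\le(m+1)/n$. Multiplying this bound by the square of the previous one yields $\epsilon^3\le12/n$, which is (\ref{eq:uniform}).

\end{document}
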